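# Horizon-Free Multi-turn Reinforcement Learning from Preference Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When preferences compare whole conversations, aligning an agent amounts to finding the Nash equilibrium of a KL-regularized game over a Markov decision process. Shani et al. (2024) showed that their algorithm MTPO approaches this equilibrium at rate $O(1/t)$, with a constant that grows with the horizon $H$ and with the rarity of actions under the reference policy. We remove both dependencies and obtain exponential rates. For regularization $\alpha\le1$, the unchanged MTPO update with a constant learning rate has KL error at most $\frac1{2\alpha}e^{-\alpha^2t/132}$ after $t$ updates, and no learning-rate schedule improves the order $\alpha^2$. We then give an algorithm that also evaluates one Q-function per iteration and has error at most $\frac3\alpha e^{-\alpha t/40}$. It needs no planning oracle, and it tolerates critic errors without a concentrability coefficient. At constant exploitability it uses $O(1/\alpha)$ evaluations for every horizon, which is optimal for deterministic algorithms even with a single turn.

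## 1 Introduction

Language-model agents are increasingly judged on long interactions, such as a tutoring session or a sequence of tool calls. A rater can compare two finished interactions, but can seldom say which turn made the difference. Shani et al. (2024) model this as a two-player game in which each player runs a policy for $H$ steps, the final states are compared, and deviation from a reference policy $\mu$ is penalized with weight $\alpha$.

Their algorithm, Multi-turn Preference Optimization (MTPO), accesses the environment only through the Q-function of the current policy. This matters because a critic can estimate that function from rollouts. Their main theorem bounds the KL divergence from the equilibrium to the $t$-th iterate by
$$\frac{32H\mathbb Q^2}{\alpha^2(t+1)},\qquad \mathbb Q\le\max\{4\alpha H\log(1/\mu_{\min}),\,1\},$$
where $\mu_{\min}$ is the smallest positive reference probability. When actions are tokens, $H$ is large, and when they are whole replies, $\log(1/\mu_{\min})$ is large. We show that neither quantity needs to appear.

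**Contributions.** The table counts the Q-function evaluations that suffice for KL error $\varepsilon$ when $\alpha\le1$.

| Result | Update | Evaluations |
|---|---|---|
| Shani et al. (2024) | MTPO | $O\big((H\alpha^{-2}+H^3\log^2\mu_{\min})/\varepsilon\big)$ |
| Isobe et al. (2024) | MTPO | $C\log(1/\varepsilon)$, with $C$ depending on $\alpha$, $H$, $\mu$ and the number of actions |
| Theorem 4.1 | MTPO | $O\big(\alpha^{-2}\log\frac1{\alpha\varepsilon}\big)$ |
| Theorem 4.2 | MOPI (new) | $O\big(\alpha^{-1}\log\frac1{\alpha\varepsilon}\big)$ |

The constants in the last two rows are absolute. We also show that with its original learning rates, MTPO has error of exact asymptotic order $t^{-4}$ (Section 4). Section 5 proves that MTPO needs $\Omega(\alpha^{-2}\log(1/\varepsilon))$ iterations under every schedule, and that the factor $1/\alpha$ in the last row is necessary for deterministic algorithms. The upper bounds rest on a change-of-measure inequality that loses nothing in the horizon (Section 3).

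**Related work.** For a single turn, Munos et al. (2023) proved an $O(1/t)$ rate, and linear rates are known (Cen et al., 2021; Sokota et al., 2023; Zhou et al., 2025; Tiapkin et al., 2025). With $H=1$, MOPI reduces to the optimistic multiplicative weights method of Cen et al. (2021), and the last step of our proof follows their potential argument. Karmarkar et al. (2026) solve unregularized matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. That bound hides logarithms of the dimension, which grow with $H$ in our setting.

In sequential games, dilated-entropy methods converge linearly under regularization (Sokota et al., 2023; Liu et al., 2023). Wu et al. (2025) obtain an $O(1/t)$ averaged rate for unregularized multi-step preference games, and Guillou et al. (2026) study model-based Mirror-Prox for mean-field games. These methods solve a regularized *planning* problem in every iteration. With exact planning, the single-turn arguments carry over to trajectory distributions. However, planning by backward induction takes $H$ Q-function evaluations, whereas our methods use one per iteration.

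The closest result is due to Isobe et al. (2024, Theorem 4.3). They prove linear convergence of the MTPO update in monotone mean-field games, a class that contains preference games. Their admissible learning rate depends on the horizon, the reference policy and the number of actions. Like them, we bound the discretization error by the current distance to equilibrium, but our constants involve none of these quantities.

Our change of measure combines the Donsker–Varadhan inequality with the idea behind Khasminskii's lemma (1959). A related inequality for bounded functions is Lemma A.11 of Foster et al. (2021). Summing variances along a trajectory is standard in reinforcement learning (Azar et al., 2013), and MOPI draws on the view of policy iteration as Newton's method (Puterman and Brumelle, 1979). Proposition 5.2 adapts a construction of Tsuchiya (2026).

## 2 Preliminaries

**Markov decision process.** We use the model of Shani et al. (2024) and suppress the context, since each context can be treated separately. The finite state space has layers $\mathcal X_1,\dots,\mathcal X_{H+1}$, the initial state is $x_1$, and the transition kernel is $p$. At each state, the finite action set is restricted to the support of $\mu$.

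For functions $W(x)$ and $f(x,y)$, write
$$pW(x,y)=\sum_{x'}p(x'\mid x,y)W(x'),\qquad \pi f(x)=\sum_y\pi(y\mid x)f(x,y).$$
The variance $\mathrm{Var}_\pi f$ and the divergence $\mathrm{KL}(\pi\|\pi')$ are taken over actions, so they are functions of the state. For $x\in\mathcal X_h$, let
$$S^\pi g(x)=\mathbb E_\pi\Big[\sum_{h'=h}^Hg(x_{h'})\,\Big|\,x_h=x\Big],\qquad M^\pi r(x)=\mathbb E_\pi[r(x_{H+1})\mid x_h=x].$$
By the chain rule, $D_x(\pi\|\pi')=S^\pi\mathrm{KL}(\pi\|\pi')(x)$ is the KL divergence between the trajectory laws started at $x$. We write $D=D_{x_1}$. If $r$ takes values in an interval of length $L$, Pinsker's inequality gives
$$|M^\pi r(x)-M^{\pi'}r(x)|\le L\sqrt{D_x(\pi\|\pi')/2}.\tag{1}$$

**Regularized preference model.** Preferences between final states lie in $[0,1]$ and satisfy $\mathcal P(x\succ x')+\mathcal P(x'\succ x)=1$. They extend to policies by expectation. Put $r^\nu(x)=\mathcal P(x\succ\nu)$. By (1), $\|r^\pi-r^{\pi'}\|_\infty\le\sqrt{D(\pi\|\pi')/2}$. The game and the exploitability of a policy are
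$$\mathcal P_\alpha(\sigma\succ\pi)=\mathcal P(\sigma\succ\pi)-\alpha D(\sigma\|\mu)+\alpha D(\pi\|\mu),\qquad \mathrm{Gap}(\pi)=\max_\sigma\mathcal P_\alpha(\sigma\succ\pi)-\tfrac12 .$$
For $\alpha>0$ there is a policy $\pi^*$ with $\mathrm{Gap}(\pi^*)=0$, unique on reachable states (Shani et al., 2024, Lemma 3.2).

A *mixture* of policies draws one component at the start of the episode. It can be replaced by a Markov policy with the same final-state law and no larger $D(\cdot\|\mu)$ (ibid., Appendix A.2).

**Preference-based Q-function.** For a final reward $r$ and a coefficient $\beta$, define
$$V_\beta^{\pi,r}=M^\pi r-\beta S^\pi\mathrm{KL}(\pi\|\mu),\qquad Q_\beta^{\pi,\nu}=pV_\beta^{\pi,r^\nu}-\beta\,\mathrm{KL}(\pi\|\mu).$$
One *evaluation* returns $Q_\beta^{\pi,\nu}$ for a chosen triple $(\pi,\nu,\beta)$. From the definitions,
$$\mathcal P_\alpha(\sigma\succ\pi)-\tfrac12=V_\alpha^{\sigma,r^\pi}(x_1)-V_\alpha^{\pi,r^\pi}(x_1).\tag{2}$$

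## 3 Horizon-free tools for the multi-turn setting

This section collects four lemmas (proofs in Appendix A). The first is a form of the regularized value difference lemma.

**Lemma 3.1.** *For $\beta>0$ and a state function $W$, let $\pi_W\propto\mu e^{pW/\beta}$ and $b_W=\beta\log\mu(e^{pW/\beta})-W$. For every policy $\sigma$,*
$$b_W=\sigma pW-W-\beta\,\mathrm{KL}(\sigma\|\mu)+\beta\,\mathrm{KL}(\sigma\|\pi_W),\tag{3}$$
$$W(x)+S^\sigma b_W(x)=V_\beta^{\sigma,W}(x)+\beta D_x(\sigma\|\pi_W),\tag{4}$$
*where the reward in $V_\beta^{\sigma,W}$ is the restriction of $W$ to final states.*

Given $r$, backward induction produces $W$ with $W=r$ on final states and $b_W=0$. By (4), $\pi_W$ then maximizes $V_\beta^{\sigma,r}$ over $\sigma$. We call it the *soft-optimal* policy for $r$.

Since $\pi^*$ is a best response to itself, it agrees on reachable states with the soft-optimal policy for $r^*=r^{\pi^*}$ and $\beta=\alpha$. We identify the two and write $V^*$ for the corresponding value, which lies in $[0,1]$. Then (2) and (4) give
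$$V^*(x)-V_\alpha^{\pi,r^*}(x)=\alpha D_x(\pi\|\pi^*),\qquad \mathcal P_\alpha(\pi^*\succ\pi)-\tfrac12=\alpha D(\pi\|\pi^*).\tag{5}$$
Taking $\pi=\mu$ shows that $D(\pi^*\|\mu)\le1/(2\alpha)$.

**Change of measure.** The errors of a local update accumulate along trajectories of $\pi^*$, but we can control them only along trajectories of the current policy. The next lemma connects the two.

**Lemma 3.2.** *Suppose $g\ge0$ and $S^\pi g\le B$ at every state. Then, for all $\sigma$ and $x$,*
$$\sqrt{S^\sigma g(x)}\le\sqrt{S^\pi g(x)}+\sqrt{B\,D_x(\sigma\|\pi)}.$$

**Total variance.** Writing $\mathrm{osc}=\max-\min$, define the seminorms
$$\|f\|_{\pi,x}=\sqrt{S^\pi\mathrm{Var}_\pi f\,(x)},\qquad \|f\|_{\pi,\infty}=\max_x\max\{\|f\|_{\pi,x},\ \mathrm{osc}\,f(x,\cdot)\}.$$
Adding a function of the state alone changes neither of them.

**Lemma 3.3.** *If $U$ takes values in $[a,a+R]$ and $U\ge\pi pU$ on non-final states, then $\|pU\|_{\pi,\infty}\le R$ and $\|pU\|_{\pi,x}^2\le2R\,(U(x)-a)$.*

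The condition $U\ge\pi pU$ holds for $U=M^\pi r$, and for $U=S^\pi g$ with $g\ge0$.

Finally, let $\mathrm{Hel}(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_2$ at each state. This is a metric, and $\mathrm{Hel}^2\le\mathrm{KL}$.

**Lemma 3.4.** *At a given state, let $\pi'\propto\pi e^f$ with $\mathrm{osc}\,f\le R$.*

*(a) Both $\mathrm{KL}(\pi\|\pi')$ and $\mathrm{KL}(\pi'\|\pi)$ are at most $e^R\,\mathrm{Var}_\pi f$. If $R\le1$, both are at most $\mathrm{Var}_\pi f$.*

*(b) $\mathrm{Var}_\pi f\le4e^R\,\mathrm{Hel}(\pi,\pi')^2$.*

*(c) $\mathrm{Var}_{\pi'}f'\le e^R\,\mathrm{Var}_\pi f'$ for every $f'$.*

## 4 Algorithms with horizon-free guarantees

**MTPO.** Starting from $\pi_1=\mu$, with learning rates $\eta_t\in[0,1/\alpha]$, the algorithm of Shani et al. (2024) sets
$$\pi_{t+1}\propto\mu^{\alpha\eta_t}\,\pi_t^{1-\alpha\eta_t}\exp\big(\eta_tQ_\alpha^{\pi_t,\pi_t}\big).$$
Our first result concerns this update without modification (proof in Appendix B.1).

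**Theorem 4.1.** *Let $\alpha>0$.*

*(a) If $\eta_t\le\min\{\alpha,1/\alpha\}/66$ for all $t$, then*
$$D(\pi^*\|\pi_{t+1})\le\frac1{2\alpha}\prod_{j=1}^t\Big(1-\frac{\alpha\eta_j}2\Big).$$

*(b) With the original rates $\eta_t=\frac2{\alpha(t+2)}$, we have $D(\pi^*\|\pi_t)\le C_\alpha/t^2$, where $C_\alpha$ depends only on $\alpha$. On every instance, $t^4D(\pi^*\|\pi_t)$ has a finite limit, which is positive unless some iterate has zero error.*

*Proof sketch.* One step contracts the error by $1-\alpha\eta_t$ and adds $S^{\pi^*}\mathrm{KL}(\pi_t\|\pi_{t+1})(x_1)$. Bounding this sum term by term costs a factor $H$. Under $\pi_t$, however, it is controlled by a total variance, which is horizon-free by Lemma 3.3 and vanishes at equilibrium. Lemma 3.2 transfers the bound to $\pi^*$ at a cost of $O(\eta_t^2)D(\pi^*\|\pi_t)$, which the contraction absorbs.

**MOPI.** To use a learning rate of constant order, we introduce Multi-turn Optimistic Policy Iteration. Fix $\eta$, and set $q=1-\eta\alpha$ and $\pi_0=\mu$. For $t\ge1$, define a coefficient and a mixture opponent by
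$$\alpha_t=\Big(\eta\sum_{j=0}^{t-1}q^j\Big)^{-1},\qquad \nu_t=\eta\alpha_t\Big(\pi_{t-1}+\sum_{j=1}^{t-1}q^{t-j}\pi_j\Big),$$
and update
$$Q_t=Q_{\alpha_t}^{\pi_{t-1},\nu_t},\qquad \pi_t\propto\mu\exp(Q_t/\alpha_t).\tag{6}$$
The coefficient $\alpha_t$ decreases to $\alpha$. The opponent is a moving average that gives extra weight to the latest policy. Each iteration takes a single step of soft policy iteration against it.

The following is our main result (proof in Appendix B.2).

**Theorem 4.2.** *Let $\alpha\ge0$, $0<\eta\le1/40$ and $\eta\alpha\le1/6$.*

*(a) If $\alpha>0$, then for every $t$,*
$$D(\pi^*\|\pi_t)\le6q^tD(\pi^*\|\mu)\le\frac3\alpha(1-\eta\alpha)^t .$$

*(b) The mixture $\bar\pi_t=\eta\alpha_t\sum_{j=1}^tq^{t-j}\pi_j$ satisfies $\mathcal P_\alpha(\sigma\succ\bar\pi_t)-\frac12\le D(\sigma\|\mu)/(\eta t)$ for every $\sigma$. If $\alpha>0$, it also satisfies $\mathrm{Gap}(\bar\pi_t)\le q^t/(1-q^t)$.*

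*(c) Let $\alpha>0$, and suppose (6) uses estimates $\widehat Q_t$ such that, for all $t$,*
$$\|\widehat Q_t-Q_t\|_{\pi_{t-1},\infty}\le\alpha/1000,\qquad \|\widehat Q_t-Q_t\|_{\pi_{t-1},x_1}\le\delta .$$
*Then $D(\pi^*\|\pi_t)\le6q^tD(\pi^*\|\mu)+2000\,\delta^2/(\eta\alpha^3)$.*

The first bound in (b) does not deteriorate as $\alpha\to0$. In (c), the critic needs only a fixed accuracy away from the data. The error floor is set by its error on conversations generated by the current policy.

*Proof sketch.* We compare $\pi_t$ with the policy $\hat\pi_t$ that an exact planner would choose after seeing $r^{\pi_t}$. The Bellman residual left by one policy iteration step is quadratic in the size of that step. Together with Lemmas 3.2 and 3.3, this keeps the steps small from every state. It also makes $D(\pi_t\|\hat\pi_t)$ a small multiple of the squared step length, which the negative terms in the optimistic potential then absorb.

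## 5 Lower bounds

Simultaneous gradient play is classically slow on rotations. The same effect limits MTPO, however its learning rates are chosen (proofs in Appendix C).

**Theorem 5.1.** *There are absolute constants $\alpha_0,c,C>0$ with the following property. For each $\alpha\in(0,\alpha_0]$ there is an instance with $H=1$ and three actions on which MTPO, with any rates $\eta_t\in[0,1/\alpha]$, satisfies $D(\pi^*\|\pi_{t+1})\ge c(1-C\alpha^2)^t$ for all $t$.*

With Theorem 4.1(a), this shows that the worst-case complexity of optimally tuned MTPO is $\Theta(\alpha^{-2}\log(1/\varepsilon))$ for $\varepsilon\le\alpha\le\alpha_0$.

The next bound applies to all deterministic algorithms. It is an antisymmetric version of the construction of Tsuchiya (2026).

**Proposition 5.2.** *Suppose a deterministic algorithm makes $T$ evaluations and, on every instance with $H=1$, outputs $\pi$ with $\mathrm{Gap}(\pi)\le1/12$ or $D(\pi^*\|\pi)\le1/72$. Then $T\ge\frac1{17\alpha}-1$.*

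For $\alpha\le1$, Theorem 4.2(b) reaches exploitability $1/12$ with $\lceil103/\alpha\rceil$ evaluations, for every $H$.

**Limitations.** We count Q-function evaluations, and the number of rollouts needed to train a critic may still depend on $H$. Proposition 5.2 does not cover randomized algorithms, and we do not claim that the dependence of MOPI on $\varepsilon$ is optimal. We report no experiments.

## References

- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Cen, Wei, Chi (2021). Fast policy extragradient methods for competitive games with entropy regularization. *NeurIPS*.
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Guillou, Boursier, Durmus, Moulines, Ocello (2026). Mirror-Prox for episodic mean-field games: linear and last-iterate convergence. arXiv:2612.31259.
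- Isobe, Abe, Ariu (2024). Last iterate convergence in monotone mean field games. arXiv:2410.05127.
- Karmarkar, O'Carroll, Sidford (2026). Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
- Khasminskii (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*.
- Liu, Ozdaglar, Yu, Zhang (2023). The power of regularization in solving extensive-form games. arXiv:2206.09495.
- Munos et al. (2023). Nash learning from human feedback. arXiv:2312.00886.
- Puterman, Brumelle (1979). On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*.
- Shani et al. (2024). Multi-turn reinforcement learning from preference human feedback. arXiv:2405.14655.
- Sokota et al. (2023). A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*.
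- Tiapkin et al. (2025). Proximal point Nash learning from human feedback. arXiv:2505.19731.
- Tsuchiya (2026). Minimax optimal regret in matrix games. arXiv:2611.31149.
- Wu et al. (2025). Multi-step alignment as Markov games: an optimistic online mirror descent approach with convergence guarantees. arXiv:2502.12678.
- Zhou, Fazel, Du (2025). Extragradient preference optimization (EGPO): beyond last-iterate convergence for Nash learning from human feedback. arXiv:2503.08942.

# Appendix

## A Proofs for Section 3

We repeatedly use the telescoping identity $S^\sigma(\sigma pW-W)=M^\sigma W-W$.

### A.1 Residual identity (proof of Lemma 3.1)

By definition, $\beta\log(\pi_W/\mu)=pW-W-b_W$. Averaging under $\sigma$ gives (3). Applying $S^\sigma$ to (3) gives (4). ∎

### A.2 Change of measure (proof of Lemma 3.2)

We may assume $B>0$. Fix $\lambda>0$ and put
$$F=S^\pi g,\qquad K=(1+1/\lambda)B,\qquad \phi(u)=K\log(1+\lambda u/B).$$
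Then $\phi(0)=0$, we have $1\le\phi'\le1+\lambda$ on $[0,B]$, and $e^{\phi/K}$ is affine. Apply the Donsker–Varadhan inequality to the joint law of the action and the next state. Since $\pi pF=F-g\ge0$,
$$\sigma p\,\phi(F)-K\,\mathrm{KL}(\sigma\|\pi)\le K\log\pi p\big(e^{\phi(F)/K}\big)=\phi(F-g)\le\phi(F)-g .$$
Now apply $S^\sigma$. As $F=0$ on final states,
$$S^\sigma g(x)\le\phi(F(x))+KD_x(\sigma\|\pi)\le(1+\lambda)F(x)+(1+1/\lambda)B\,D_x(\sigma\|\pi).$$
Taking the infimum over $\lambda$ proves the claim. ∎

### A.3 Total variance (proof of Lemma 3.3)

Let $Z=a+R-U\in[0,R]$, so that $\pi pZ\ge Z\ge0$. By Jensen's inequality,
$$\mathrm{Var}_\pi(pU)\le\pi p(Z^2)-(\pi pZ)^2\le\pi p(Z^2)-Z^2.$$
Telescoping gives $\|pU\|_{\pi,x}^2\le R^2-Z(x)^2\le\min\{R^2,\,2R(U(x)-a)\}$. Also $\mathrm{osc}\,pU(x,\cdot)\le R$. ∎

### A.4 Exponential tilts (proof of Lemma 3.4)

For $\lambda\in[0,1]$, let $\pi_\lambda\propto\pi e^{\lambda f}$. Then $\pi_\lambda\le e^{\lambda R}\pi$, so
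$$\mathrm{Var}_{\pi_\lambda}f'\le\pi_\lambda\big((f'-\pi f')^2\big)\le e^{\lambda R}\,\mathrm{Var}_\pi f'.$$
This proves (c).

The two divergences in (a) equal $\int_0^1(1-\lambda)\mathrm{Var}_{\pi_\lambda}f\,d\lambda$ and $\int_0^1\lambda\,\mathrm{Var}_{\pi_\lambda}f\,d\lambda$. Part (a) follows from the same bound, since $\int_0^1(1-\lambda)e^\lambda d\lambda=e-2$ and $\int_0^1\lambda e^\lambda d\lambda=1$.

For (b), the ratio $w=\sqrt{\pi'/\pi}$ is at least $e^{-R/2}$, so $|\log w|\le e^{R/2}|w-1|$. Hence $\mathrm{Var}_\pi f\le4\pi(\log^2w)\le4e^R\pi((w-1)^2)$. ∎

## B Proofs for Section 4

### B.1 Convergence of MTPO (proof of Theorem 4.1)

We use Lemma 3.1 with $\beta=\alpha$. Write
$$\gamma_t=\alpha\eta_t,\quad r_t=r^{\pi_t},\quad V_t=V_\alpha^{\pi_t,r_t},\quad z_t=\mathrm{KL}(\pi_t\|\pi_{t+1}),$$
$$d_t=D(\pi^*\|\pi_t),\qquad d_t'=D(\pi_t\|\pi^*).$$

**Step 1: an exact recursion.** Set $W_1=0$, $U_t=V_t-W_t$ and $W_{t+1}=W_t+\gamma_tU_t$. By induction, $\pi_t=\pi_{W_t}$ and $\pi_{t+1}\propto\pi_te^{\eta_tpU_t}$. Moreover, $W_t\le1$ everywhere and $W_t\ge0$ on final states.

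Let $b_t=b_{W_t}$. Apply (3) with $\sigma=\pi_t$ to $W_t$ and to $W_{t+1}$, and use the Bellman equation $V_t=\pi_tpV_t-\alpha\mathrm{KL}(\pi_t\|\mu)$. This gives
$$b_t=U_t-\pi_tpU_t,\qquad b_{t+1}=(1-\gamma_t)b_t+\alpha z_t.\tag{7}$$
Since $b_1=0$, every $b_t$ is nonnegative. Therefore $U_t\ge\pi_tpU_t$, and so $U_t\ge M^{\pi_t}U_t\ge-1$.

By (4), $\alpha d_t=(W_t+S^{\pi^*}b_t-V_\alpha^{\pi^*,W_t})(x_1)$. The value is affine in the reward, so (7) yields
$$\alpha d_{t+1}-(1-\gamma_t)\alpha d_t=\gamma_t\big(V_t-V_\alpha^{\pi^*,r_t}\big)(x_1)+\alpha S^{\pi^*}z_t(x_1).$$
By (2) and (5), this is
$$d_{t+1}=(1-\gamma_t)d_t-\gamma_td_t'+S^{\pi^*}z_t(x_1).\tag{8}$$

**Step 2: the error term.** Suppose $W_t\ge2-R$ everywhere, for some $R\ge2$. Then $U_t\in[-1,R-1]$, and Lemma 3.3 gives $\|pU_t\|_{\pi_t,\infty}\le R$. Lemmas 3.4(a) and 3.2 now give, for all $\sigma$ and $x$,
$$S^\sigma z_t(x)\le2\eta_t^2R^2e^{\eta_tR}\big(1+D_x(\sigma\|\pi_t)\big).\tag{9}$$
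The exponential factor can be dropped if $\eta_tR\le1$.

We also need a bound that vanishes at equilibrium. Let $\Delta(x)=\alpha D_x(\pi_t\|\pi^*)$. By (5),
$$U_t=M^{\pi_t}(r_t-r^*)-\Delta+(V^*-W_t).$$
We bound $\|p(\cdot)\|_{\pi_t,x_1}^2$ for each of the three terms.

1. The first term takes values in an interval of length $\sqrt{2d_t}$. Lemma 3.3 gives the bound $2d_t$.

2. Equation (4) with $\sigma=\pi_t$, together with $b_t\ge0$, gives $\alpha D_x(\pi_t\|\mu)\le1-W_t(x)\le R-1$. Thus $0\le\Delta\le R$ by (5). Lemma 3.3 gives the bound $2R\alpha d_t'$.

3. Let $u=\log(\pi_t/\pi^*)$. Up to a state function, $p(V^*-W_t)=-\alpha u$. Since $V^*-W_t\in[-1,R-1]$ and $\min_yu\le0$, we have $u\le R/\alpha$. For every real $u$,
$$u^2\le(2+u_+)(e^{-u}-1+u).$$
For $u\le0$ this is Taylor's inequality, and for $u>0$ it is equivalent to $e^{-u}\ge\frac{2-u}{2+u}$. Averaging under $\pi_t$ gives $\mathrm{Var}_{\pi_t}u\le(2+R/\alpha)\mathrm{KL}(\pi_t\|\pi^*)$. The resulting bound is $\alpha(2\alpha+R)d_t'$.

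Hence $\|pU_t\|_{\pi_t,x_1}^2\le6d_t+3\alpha(3R+2\alpha)d_t'$. If $\eta_tR\le1$, Lemmas 3.4(a) and 3.2 imply
$$0\le S^{\pi^*}z_t(x_1)\le\eta_t^2\big[(12+2R^2)d_t+6\alpha(3R+2\alpha)d_t'\big].\tag{10}$$
Substituting into (8), we conclude that
$$6\eta_t(3R+2\alpha)\le1\quad\Longrightarrow\quad d_{t+1}\le\big(1-\gamma_t+(12+2R^2)\eta_t^2\big)d_t.\tag{11}$$

**Step 3: part (a).** We show by induction that $S^\mu b_t\le1$ everywhere. This holds for $t=1$. If it holds for $t$, then (4) with $\sigma=\mu$ gives $W_t\ge-1$ and $\alpha D_x(\mu\|\pi_t)\le2$. So we may take $R=3$, and (9) gives
$$\alpha S^\mu z_t\le18\eta_t^2(\alpha+2)\le\gamma_t .$$
By (7), $S^\mu b_{t+1}\le1$, which completes the induction.

Thus $R=3$ is valid at all times. The learning-rate condition implies $6\eta_t(9+2\alpha)\le1$ and $30\eta_t^2\le\gamma_t/2$. By (11), $d_{t+1}\le(1-\gamma_t/2)d_t$. Since $d_1\le1/(2\alpha)$, part (a) follows.

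**Step 4: part (b).** Now $\gamma_t=2/(t+2)$. Since $U_t\ge-1$, we have $W_t\ge-\sum_{j<t}\gamma_j\ge-2\log t$. So we may take $R=R_t=2+2\log t$.

Choose $t_0$, depending only on $\alpha$, such that the condition in (11) holds for all $t\ge t_0$ and $\sum_{t\ge t_0}(12+2R_t^2)\eta_t^2\le1/3$. Because $1-\gamma_t\ge1/3$, for $t\ge t_0$ we obtain
$$d_t\le e\,d_{t_0}\prod_{j=t_0}^{t-1}\frac j{j+2}=e\,d_{t_0}\frac{t_0(t_0+1)}{t(t+1)}.$$
By (8) and (9), $d_1,\dots,d_{t_0}$ are bounded in terms of $\alpha$ alone. This proves $d_t\le C_\alpha/t^2$.

Finally, fix an instance. The trajectory laws of $\pi_t$ and $\pi^*$ have the same finite support, so by Pinsker's inequality their likelihood ratio is $1+O(1/t)$. Near $w=1$,
$$w\log w-w+1=\big(1+O(|w-1|)\big)(w-1-\log w),$$
and hence $d_t'=(1+O(1/t))d_t$. Now (8) and (10) give
$$d_{t+1}=\big(1-4/t+O(t^{-2}\log^2t)\big)d_t.$$
The remainder is summable. Therefore $t^4d_t$ converges, and the limit is positive if no $d_t$ vanishes. ∎

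### B.2 Convergence of MOPI (proof of Theorem 4.2)

We prove the three parts together, using Lemma 3.1 with $\beta=1$. Let $\xi_t=(\widehat Q_t-Q_t)/\alpha_t$, $c=10^{-3}$ and $\kappa=\delta/\alpha$. In the exact case take $\xi_t=0$ and $\kappa=0$. Since $\alpha_t\ge\alpha$,
$$\|\xi_t\|_{\pi_{t-1},\infty}\le c,\qquad \|\xi_t\|_{\pi_{t-1},x_1}\le\kappa .$$

Put $r_t=r^{\pi_t}$, $\bar\theta_0=0$, and
$$\bar\theta_t=q\bar\theta_{t-1}+\eta r_t,\qquad \theta_t=q\bar\theta_{t-1}+\eta r_{t-1}=r^{\nu_t}/\alpha_t .$$
Since $\alpha\bar\theta_t\in[0,1]$,
$$\bar\theta_t-\theta_t=\eta(r_t-r_{t-1}),\qquad \theta_{t+1}-\theta_t=\eta(2r_t-r_{t-1}-\alpha\bar\theta_t)\in[-2\eta,2\eta].\tag{12}$$

Let $W_t=V_1^{\pi_{t-1},\theta_t}$ and $\tilde\pi_t=\pi_{W_t}$. The update reads $\pi_t\propto\tilde\pi_te^{\xi_t}$. By (3) with $\sigma=\pi_{t-1}$,
$$b_t:=b_{W_t}=\mathrm{KL}(\pi_{t-1}\|\tilde\pi_t).$$
Let $\hat\pi_t$ be the soft-optimal policy for $\bar\theta_t$, and let $e_t(x)=D_x(\pi_t\|\hat\pi_t)$. Note that $\hat\pi_0=\mu$ and $e_0=0$. Finally, define
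$$f_t=\log\frac{\pi_t}{\pi_{t-1}},\quad v_t=\mathrm{Var}_{\pi_{t-1}}f_t,\quad \zeta_t=\mathrm{Var}_{\pi_{t-1}}\xi_t,\quad k_t=\mathrm{KL}(\pi_t\|\tilde\pi_t).$$
The step length and the noise level are $s_t=\sqrt{S^{\pi_t}v_t}$ and $n_t=\sqrt{S^{\pi_t}\zeta_t}$.

**Step 1: the steps are small from every state.** We prove by induction that $\|f_t\|_{\pi_{t-1},\infty}\le1/8$. Up to a state function, $f_1=pM^\mu(\eta r_0)+\xi_1$. By Lemma 3.3 its seminorm is at most $\eta+c$.

Suppose the claim holds at time $t$. Lemma 3.4(a) gives $D_x(\pi_t\|\pi_{t-1})\le s_t(x)^2$. Applying Lemma 3.2 to $v_t$ and to $\zeta_t$ then gives
$$s_t(x)\le\tfrac18+\tfrac18s_t(x),\qquad n_t(x)\le\|\xi_t\|_{\pi_{t-1},x}+c\,s_t(x).$$
Therefore
$$s_t\le\tfrac17,\qquad n_t\le\tfrac{8c}7,\qquad n_t(x_1)\le\kappa+c\,s_t(x_1).\tag{13}$$
Next, $\tilde\pi_t\propto\pi_{t-1}e^{f_t-\xi_t}\propto\pi_te^{-\xi_t}$. Lemma 3.4(a,c) and Minkowski's inequality give
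$$\sqrt{S^{\pi_t}b_t}\le s_t+n_t\le0.144,\qquad k_t\le\mathrm{Var}_{\pi_t}\xi_t\le2\zeta_t.\tag{14}$$
By (4) with $\sigma=\pi_t$,
$$W_{t+1}-W_t=M^{\pi_t}(\theta_{t+1}-\theta_t)+S^{\pi_t}b_t-S^{\pi_t}k_t .$$
Up to a state function, $f_{t+1}=p(W_{t+1}-W_t)+\xi_{t+1}-\xi_t$. Apply Lemma 3.3 to each of the three functions in the last display, and use (12)–(14):
$$\|f_{t+1}\|_{\pi_t,\infty}\le4\eta+0.144^2+2\big(\tfrac{8c}7\big)^2+c+\sqrt2\cdot\tfrac{8c}7<\tfrac18 .$$
This completes the induction, so (13) and (14) hold for all $t$.

**Step 2: the iterate tracks the planner.** Fix $\sigma$ and $x$. Abbreviate
$$d=D_x(\sigma\|\pi_t),\qquad s=\max\{s_t(x),s_t(x_1)\},\qquad n=n_t(x),\qquad \xi'=\xi_t-\pi_t\xi_t .$$
We have $\log(\pi_t/\tilde\pi_t)=\xi'+k_t$. Apply (4) to $W_t$ and to the soft-optimal value for $\bar\theta_t$. Up to a term that does not depend on $\sigma$, this shows that $D_x(\sigma\|\pi_t)-D_x(\sigma\|\hat\pi_t)$ equals
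$$M^\sigma(\bar\theta_t-\theta_t)(x)+S^\sigma(b_t-k_t-\sigma\xi')(x).$$
Subtracting the case $\sigma=\pi_t$, and evaluating all functions at $x$, we get
$$
\begin{aligned}
d+e_t(x)-D_x(\sigma\|\hat\pi_t)={}&\eta(M^\sigma-M^{\pi_t})(r_t-r_{t-1})+(S^\sigma-S^{\pi_t})b_t\\
&+(S^{\pi_t}-S^\sigma)k_t-S^\sigma(\sigma\xi').
\end{aligned}
$$
We bound the four terms in order.

1. Since $\|r_t-r_{t-1}\|_\infty\le s/\sqrt2$, inequality (1) bounds the first by $\eta s\sqrt d$.

2. Lemma 3.2 and (14) bound the second by $0.288(s+n)\sqrt d+0.021d$.

3. By (14) and $k_t\ge0$, the third is at most $2n^2$.

4. The Donsker–Varadhan inequality, the bound $e^u\le1+u+u^2$ for $|u|\le1$, and (14) give
$$-20\,\sigma\xi'\le\mathrm{KL}(\sigma\|\pi_t)+\log\pi_t\big(e^{-20\xi'}\big)\le\mathrm{KL}(\sigma\|\pi_t)+800\,\zeta_t .$$
Lemma 3.2 gives $S^\sigma\zeta_t(x)\le2n^2+2(8c/7)^2d$. So the fourth term is at most $0.051d+80n^2$.

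Now use $\eta+0.288\le0.313$, together with
$$0.313\,s\sqrt d\le\frac{s^2}{30}+0.735d,\qquad 0.288\,n\sqrt d\le n^2+0.021d .$$
The coefficients of $d$ sum to $0.828<5/6$. Hence
$$\tfrac16D_x(\sigma\|\pi_t)+e_t(x)\le D_x(\sigma\|\hat\pi_t)+\frac{s^2}{30}+83n^2.\tag{15}$$
Taking $\sigma=\hat\pi_t$ and using (13),
$$\max_xe_t(x)\le\frac1{1470}+83\Big(\frac{8c}7\Big)^2\le\frac1{35^2}.\tag{16}$$

From here on, $s_t$ and $e_t$ denote their values at $x_1$. Put $m_0=0$ and $m_t=s_t^2/29+166\kappa^2$ for $t\ge1$. By (13) and (15) at $x_1$,
$$\tfrac16D(\sigma\|\pi_t)\le D(\sigma\|\hat\pi_t)+m_t,\qquad e_t\le m_t.\tag{17}$$

**Step 3: a triangle inequality for the step length.** Let $g_t=D(\pi_t\|\hat\pi_{t-1})$. Lemma 3.4(b) gives $v_t\le5\,\mathrm{Hel}(\pi_t,\pi_{t-1})^2$. So at every state,
$$\sqrt{v_t/5}\le\sqrt{\mathrm{KL}(\pi_t\|\hat\pi_{t-1})}+\sqrt{\mathrm{KL}(\pi_{t-1}\|\hat\pi_{t-1})}.$$
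Apply Minkowski's inequality along trajectories of $\pi_t$. Then use Lemma 3.2 and (16) to move the second term to trajectories of $\pi_{t-1}$:
$$s_t/\sqrt5\le\sqrt{g_t}+\sqrt{e_{t-1}}+s_t/35 .$$
Since $1/\sqrt5-1/35\ge1/\sqrt6$,
$$s_t^2\le12(g_t+e_{t-1}).\tag{18}$$

**Step 4: the potential.** Let $G_t(\sigma)=\mathcal P_\alpha(\sigma\succ\pi_t)-\frac12$. Because $q+\eta\alpha=1$,
$$V_1^{\sigma,\bar\theta_t}=qV_1^{\sigma,\bar\theta_{t-1}}+\eta V_\alpha^{\sigma,r_t}.$$
Evaluate this at $x_1$ and subtract the case $\sigma=\pi_t$. By (2) and (4),
$$D(\sigma\|\hat\pi_t)+\eta G_t(\sigma)=qD(\sigma\|\hat\pi_{t-1})+e_t-qg_t .$$
As $q/12\ge5/72\ge2/29$, (17) and (18) give $qg_t\ge2m_t-332\kappa^2-qm_{t-1}$. Using also $e_t\le m_t$,
$$D(\sigma\|\hat\pi_t)+m_t+\eta G_t(\sigma)\le q\big(D(\sigma\|\hat\pi_{t-1})+m_{t-1}\big)+332\kappa^2 .$$
Unrolling and applying (17), we obtain for every $\sigma$
$$\tfrac16D(\sigma\|\pi_t)+\eta\sum_{j=1}^tq^{t-j}G_j(\sigma)\le q^tD(\sigma\|\mu)+332\kappa^2\sum_{j=0}^{t-1}q^j.\tag{19}$$

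For $\sigma=\pi^*$, every $G_j(\sigma)$ is nonnegative by (5). Since $\sum_jq^j\le1/(\eta\alpha)$, this proves (a) and (c).

For (b), note that $\mathcal P_\alpha(\sigma\succ\pi)$ is convex in the trajectory law of $\pi$. So (19) with $\kappa=0$ gives
$$\mathcal P_\alpha(\sigma\succ\bar\pi_t)-\tfrac12\le\alpha_tq^tD(\sigma\|\mu).$$
The first claim follows from $\alpha_tq^t\le1/(\eta t)$. If $\alpha>0$, then $\alpha_t=\alpha/(1-q^t)$. A best response $\sigma$ does at least as well as $\mu$, so $\alpha D(\sigma\|\mu)\le1$. This gives the second claim. ∎

## C Proofs for Section 5

### C.1 Lower bound for MTPO (proof of Theorem 5.1)

Identify the final state with the action. Let $g=(1,0,-1)$, $\mu\propto e^g$, and
$$J=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\qquad \mathcal P(i\succ j)=\frac12+\frac{J_{ij}}4-\alpha(g_i-g_j).$$
This is a valid preference model for $\alpha\le1/8$. The uniform policy is its own soft-optimal response, so it equals $\pi^*$.

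Let $\ell_t$ be $\log\pi_t$ shifted to have coordinate sum zero, and let $w_t=\pi_t-\pi^*$. In the notation of Appendix B.1, MTPO reads
$$\ell_{t+1}=(1-\gamma_t)\ell_t+\eta_tJw_t/4 .$$
The vectors $\ell_t$ and $w_t$ lie in the plane $\mathbf 1^\perp$ and have identically ordered coordinates. They therefore lie in a common sector of angle $60^\circ$. On this plane, $J$ is $\sqrt3$ times a quarter turn. Hence, in Euclidean norm and for all real $a,b$,
$$|a\ell_t+bJw_t|\ge\tfrac12\max\{|a||\ell_t|,\ \sqrt3\,|b||w_t|\}.\tag{20}$$

The initial error $d_1$ is a positive absolute constant. Suppose that $d_{t+1}\le d_1$. Then $|\ell_{t+1}|\le C_0$ for an absolute constant $C_0$. There are two cases.

- If $\gamma_t\le1/2$, then (20) gives $|\ell_t|\le4C_0$.
- If $\gamma_t>1/2$, then (20) gives $|w_t|\le10C_0\alpha$, which is at most $1/6$ for small $\alpha_0$.

In both cases, all entries of $\pi_t$ and $\pi_{t+1}$ exceed a positive absolute constant. Among such distributions, the KL divergence, the squared Euclidean distance and the squared distance between shifted logarithms agree up to absolute factors. By (20), $|\ell_{t+1}-\ell_t|\ge\eta_t|w_t|/5$. Thus $z_t\ge c_1\eta_t^2d_t$ and $d_t'\le C_1d_t$ for absolute constants $c_1,C_1>0$. Equation (8) now gives
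$$d_{t+1}\ge\big(1-(1+C_1)\alpha\eta_t+c_1\eta_t^2\big)d_t\ge(1-C\alpha^2)d_t,\qquad C=\frac{(1+C_1)^2}{4c_1}.$$

We have shown that $d_{t+1}\ge\min\{d_1,(1-C\alpha^2)d_t\}$ for every $t$. Decrease $\alpha_0$ so that $C\alpha_0^2\le1/2$. Induction then proves the theorem with $c=d_1$. ∎

### C.2 Lower bound for deterministic algorithms (proof of Proposition 5.2)

Let $K=T+1$. Take $K4^K$ actions, identified with the final states, and let $\mu$ be uniform. Write $\mathcal P=\frac12+A$. An evaluation with opponent $\nu$ is determined by the query and the vector $A\nu$. Let $\nu_1,\dots,\nu_T$ be the queried opponents, and let $\nu_K$ be the output.

**Construction.** Set $g_0=\mathbf 1$, and let $I_0$ be the set of all actions. Once $\nu_k$ is known, choose a vertex $g_k$ of the polytope
$$\{g:\ \|g\|_\infty\le1,\ \ g=0\text{ outside }I_{k-1},\ \ \langle g,\nu_j\rangle=0\text{ for all }j\le k\}.$$
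At most $k$ of its coordinates in $I_{k-1}$ differ from $\pm1$. After a change of sign if necessary, the set $I_k=\{g_k=1\}$ satisfies $|I_k|\ge(|I_{k-1}|-k)/2$. By induction, $|I_k|\ge K4^{K-k}$. Define
$$A=\frac16\sum_{k=0}^{K-1}\big(g_{k+1}g_k^\top-g_kg_{k+1}^\top\big).$$
By orthogonality, $A\nu_j$ depends only on $\nu_j$ and $g_0,\dots,g_j$. Each query can therefore be answered when it is made, consistently with the final matrix.

**Validity.** The matrix $A$ is antisymmetric. For two actions, let $b$ be the largest index such that both belong to $I_b$. Only the terms $k=b$ and $k=b+1$ can contribute to their entry, and these have magnitude at most $2$ and $1$. Hence $|A_{ij}|\le1/2$.

**Conclusion.** For $i\in I_K$, the sum telescopes to $6A_{ij}=1-g_K(j)$. The uniform distribution $\sigma$ on $I_K$ therefore satisfies
$$\mathcal P(\sigma\succ\nu_K)=\tfrac23,\qquad D(\sigma\|\mu)\le K\log4 .$$
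If $\mathrm{Gap}(\nu_K)\le1/12$, it follows that $\alpha K\log4\ge1/12$. If instead $D(\pi^*\|\nu_K)\le1/72$, then (1) gives $\mathcal P(\sigma\succ\pi^*)\ge7/12$, and $\mathrm{Gap}(\pi^*)=0$ yields the same inequality. Since $12\log4<17$, we conclude that $T+1\ge1/(17\alpha)$. ∎
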